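# The Optimal Last-Iterate Rate of the Golden Ratio Algorithm with Switching Momentum on Affine Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the golden ratio algorithm can gain from changing its stepsize and switching its momentum parameter. Suppose that the stepsizes are nonnegative and that the momentum parameter never falls below a fixed $\phi\in(1,3)$. On unconstrained affine monotone problems of unrestricted dimension, we show that the best worst-case residual after $N$ iterations has exact order $N^{-1/p}$, where $p$ is the unique zero of ${}_2F_1(-p,p;1;1/\phi)$ in $(1,2)$. At the golden ratio, $1/p\approx0.712$. For each $N$, one bilinear game gives the lower bound for all stepsize and switching rules at once. The upper bound is attained with constant momentum and a stepsize schedule that depends only on $\phi$, $N$ and the Lipschitz constant. Switching to larger momentum parameters therefore cannot improve the optimal order on this class.

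## I. Introduction

Monotone variational inequalities (VIs) describe equilibria in games, control and learning. Rates for their algorithms are often proved for an average of the iterates, whereas experiments report the residual of the current iterate. The two can behave very differently.

**Motivating example (bilinear game).** The game $\min_y\max_z y^\top Bz$ has the operator $F(y,z)=(Bz,-B^\top y)$. Up to an orthogonal change of coordinates, $F$ is a direct sum of planar rotations scaled by the singular values of $B$. Short steps make little progress in the slow planes. Long steps make progress there but amplify the error in the fast planes. Every rule for choosing the parameters has to balance these effects.

The general problem is to find $x^*$ such that
$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x,\tag{1}$$
where $F$ is monotone and $L$-Lipschitz and $g$ is proper, closed and convex. We review the closest methods and results.

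**Golden ratio algorithm (GRAAL) [2]:**
$$\bar x^k=\frac{(\phi_k-1)x^k+\bar x^{k-1}}{\phi_k},\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}\big(\bar x^k-\lambda_kF(x^k)\big),\tag{2}$$
with $\bar x^0=x^1$ and $\phi_k\equiv\phi$. Malitsky [2] proved convergence and an ergodic $\mathcal O(1/N)$ rate for $\phi$ up to the golden ratio, with constant or adaptive stepsizes. Alacaoglu, Böhm and Malitsky [3] reached $\phi=2$ with constant stepsizes. Soe, Tam and Vetrivel [4] reached all $\phi\in(1,3)$ and showed that constant stepsizes fail for $\phi\ge3$.

**Hybrid GRAAL [1].** Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico switch $\phi_k$ by feedback between a small value and a large or infinite one. Here $\phi_k=\infty$ means $\bar x^k=x^k$. They state an ergodic $\mathcal O(1/N)$ rate and observe faster decay of the residual in experiments. This raises the question of what residual rate the best switching and stepsize rule can guarantee.

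**Stationary and anchored methods.** Linear iterations with fixed coefficients and fixed memory have worst-case residual $\Omega(N^{-1/2})$ [5]. Anchoring attains $\mathcal O(1/N)$, which is optimal among first-order methods [6]. The first bound does not cover (2) with arbitrary variable parameters, so these results leave every exponent in $[1/2,1]$ possible.

**Power-law stepsizes [7].** On unconstrained biaffine games, Wu, Zheng, Cai and Luo accelerate extragradient to $\mathcal O(N^{-2/3+\varepsilon})$ when its two half-steps are equal. They prove the lower bound $\Omega(N^{-2/3-\varepsilon})$ for such schedules, and obtain $\mathcal O(N^{-1+\varepsilon})$ with unequal half-steps. For optimistic gradient they report a randomized $\mathcal O(N^{-0.577})$ rate. This is the closest earlier work. The use of power laws, both for the stepsizes and for the frequencies of a hard instance, comes from it.

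**Contribution.** Fix $\phi\in(1,3)$. Call a run of (2) *admissible* if $\lambda_k\ge0$ and $\phi_k\in[\phi,\infty]$ for all $k$. Define $p$ and $\gamma$ by
$${}_2F_1(-p,p;1;1/\phi)=0,\qquad 1<p<2,\qquad\gamma=1/p.\tag{3}$$
We take $g=0$, so that the residual used in [1] is $\|F(x)\|$, and prove two results.

1. For each $N$ there is a bilinear game in dimension $2N+4$ on which every admissible run has residual $\Omega(N^{-\gamma})$ throughout its first $N$ iterations (Theorem II.5). The parameters may be chosen with full knowledge of the game.
2. For each $N$ there is a predetermined schedule, with $\phi_k\equiv\phi$, whose last iterate has residual $\mathcal O(N^{-\gamma})$ for every affine monotone $L$-Lipschitz $F$ that has a zero (Theorem III.4).

The bounds match up to constants, with no $\varepsilon$ or logarithmic loss. The lower bound also limits every guarantee for the general problem (1). We do not claim the upper bound for nonlinear or constrained problems.

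The difficulty beyond [7] is memory. An extragradient step multiplies each spectral component by a scalar, whereas a step of (2) applies a $2\times2$ matrix, and these matrices do not commute. For the lower bound we estimate their products on the real axis and transfer the estimate to the imaginary axis. For the upper bound we make the iteration counter a complex variable.

**Notation.** Put
$$\beta=1/\phi\in(1/3,1),\qquad\alpha=1-\beta,\qquad\theta=2\arcsin\sqrt\alpha\in(0,2\pi/3).$$
We write $\mathbf e=(1,0)^\top$ and $\mathbf 1=(1,1)^\top$. Complex powers and logarithms are principal. The constants $c,C>0$ depend only on $\phi$ unless stated otherwise, and may change between occurrences.

## II. Preliminaries and Lower Bound

We first reduce (2) to a polynomial recurrence and identify the exponent (3). We then prove an inequality that holds for all admissible runs and build the hard game from it.

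Let $F(x)=A(x-x^*)$. Then
$$\bar x^{k+1}-x^*=Z_k(-A)(x^1-x^*),\qquad x^{k+1}-x^*=X_k(-A)(x^1-x^*),$$
where $Z_0=X_0=1$ and
$$Z_k(t)=Z_{k-1}(t)+a_ktX_{k-1}(t),\qquad X_k(t)=Z_{k-1}(t)+\lambda_ktX_{k-1}(t).\tag{4}$$
Here $a_k=(1-1/\phi_{k+1})\lambda_k\in[\alpha\lambda_k,\lambda_k]$. Call every such $Z_n$ an *admissible polynomial*. The choice $a_n=\lambda_n$ shows that $X_n$ is admissible too. The class is invariant under $Q(t)\mapsto Q(\delta t)$ for $\delta>0$.

For constant momentum, (4) applies $T(\lambda_kt)$ to $(Z_{k-1},X_{k-1})^\top$, where
$$T(u)=\begin{pmatrix}1&\alpha u\\1&u\end{pmatrix}.$$
The eigenvalues $m$ of $T(u)$ solve
$$m^2-(1+u)m+\beta u=0,\quad\text{equivalently}\quad u=m-\alpha-\frac{\alpha\beta}{m-\beta}.\tag{5}$$
The discriminant is $(u-e^{i\theta})(u-e^{-i\theta})$. For real $u$, let $\mu(u)$ be the larger root. It increases from $\beta$ to $\infty$, with $\mu(0)=1$ and $\mu(u)\le1+u$ for $u\ge0$. Set
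$$h(u)=\log\mu(u)-\alpha u,\qquad H(q,\beta)={}_2F_1(-q,q;1;\beta)=\sum_{n\ge0}\frac{(-q)_n(q)_n}{(n!)^2}\beta^n.$$

**Lemma II.1 (Critical exponent).**

(a) Near zero, $h(u)=\frac12\alpha(3\beta-1)u^2+\mathcal O(u^3)$. There is $u_0>0$ such that $h>0$ on $(-\infty,0)\cup(0,u_0)$ and $h<0$ on $(u_0,\infty)$.

(b) Equation (3) has exactly one solution, and
$$\int_0^\infty h(u)u^{-1-p}\,du=0.\tag{6}$$

(c) The map $\phi\mapsto p$ is an increasing bijection from $(1,3)$ to $(1,2)$. Moreover, $\frac\pi2(1-\gamma)<\theta$.

*Proof.* (a) By (5), $h'(u)=1/\chi(\mu(u))-\alpha$, where
$$\chi(m)=m+\frac{\alpha\beta}{m-\beta}+\frac{\alpha\beta^2}{(m-\beta)^2}.$$
This function is strictly convex on $(\beta,\infty)$ and tends to infinity. Also $\chi(1)=1/\alpha$ and $\chi'(1)=(1-3\beta)/\alpha^2<0$, which gives the expansion. It follows that $h'<0$ on the negative axis, while on the positive axis $h'$ changes sign once, from positive to negative. Since $h(0)=0$ and $h(u)\to-\infty$ as $u\to\infty$, the signs of $h$ are as claimed.

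(b) For $a,b>0$ we have $\int_0^{\pi/2}\log(a^2\cos^2\omega+b^2\sin^2\omega)\,d\omega=\pi\log\frac{a+b}2$. Put $\psi=2\arcsin(\sqrt\beta\sin\omega)$. Then, for $u\ge0$,
$$h(u)=\frac2\pi\int_0^{\pi/2}\big(\log|1+ue^{i\psi}|-u\cos\psi\big)\,d\omega.$$
Integration by parts and Euler's beta integral give
$$\int_0^\infty\big(\log(1+\rho u)-\rho u\big)u^{-1-q}\,du=\frac{\pi\rho^q}{q\sin\pi q}\qquad(1<q<2,\ |\arg\rho|<\pi).\tag{7}$$
Since $\cos(2q\arcsin y)={}_2F_1(-q,q;\frac12;y^2)$, termwise integration shows that the mean of $\cos q\psi$ over $\omega$ is $H(q,\beta)$. Hence
$$\int_0^\infty h(u)u^{-1-q}\,du=\frac{\pi H(q,\beta)}{q\sin\pi q}.$$
By (a), the left side multiplied by $u_0^q$ is strictly increasing in $q$. Also $H(1,\beta)=\alpha>0$ and $H(2,\beta)=\alpha(1-3\beta)<0$. So there is a unique zero $p$, with $H>0$ on $(1,p)$ and $H<0$ on $(p,2)$.

(c) Fix $q\in(1,2)$. The coefficients of $\beta^n$ in $H$ are positive for $n\ge2$, so $H(q,\cdot)$ is convex on $[0,1]$. Gauss's summation formula and the first three terms give
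$$H(q,1)=\frac{\sin\pi q}{\pi q}<0,\qquad H(q,\tfrac13)\ge\frac{(q^2-4)(q^2-9)}{36}>0.$$
Thus $H(q,\cdot)$ has exactly one zero in $(1/3,1)$ and is negative to its right. Together with (b), this proves the first assertion.

The second assertion is immediate if $\theta\ge\pi/4$. Otherwise $s:=\sqrt\alpha<\sin(\pi/8)<2/(2+\pi)$. Take $q=1+s$, so that $\beta=(1-s)q$. By convexity,
$$H(q,\beta)\le\alpha+\beta\frac{\sin\pi q}{\pi q}\le s^2-\frac{2s(1-s)}\pi<0.$$
Hence $p<1+s$ and $\frac\pi2(1-\gamma)<\frac\pi2s<\theta$. ∎

The next lemma removes the switching. Its upper estimate uses a symmetric transfer matrix, as in the classical treatment of the Ising chain.

**Lemma II.2 (Comparison with constant momentum).** Let $Q=Z_n$ be admissible and put $\ell_k=a_k/\alpha$. For $t\ge0$,
$$\prod_{k=1}^n(1+\alpha\ell_kt)\le Q(t)\le\prod_{k=1}^n\mu(\ell_kt).$$

*Proof.* The left inequality follows from (4) and $X_k\ge Z_k$. Since $\lambda_k\le\ell_k$ and all terms in (4) are nonnegative,
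$$Q(t)\le\mathbf e^\top T(\ell_nt)\cdots T(\ell_1t)\mathbf 1.$$
In the coordinates $\big(Z,\sqrt{\alpha/\beta}\,(X-Z)\big)$, the initial vector is $\mathbf e$ and $T(u)$ becomes
$$\begin{pmatrix}1+\alpha u&\sqrt{\alpha\beta}\,u\\ \sqrt{\alpha\beta}\,u&\beta u\end{pmatrix}.$$
For $u\ge0$ this matrix is positive semidefinite with norm $\mu(u)$. Multiplying the norms proves the right inequality. ∎

**Lemma II.3 (Growth restriction).** There is $\tau\in(0,1)$, depending only on $\phi$, such that the functional
$$\Lambda f=\frac{f(\tau)}\tau-(p-1)\int_1^\infty f(t)t^{-1-p}\,dt$$
satisfies $\Lambda(\log Q)\ge0$ for every admissible $Q$.

*Proof.* By Lemma II.2, it suffices to arrange that
$$G(y):=(p-1)\int_1^\infty\log\mu(yt)\,t^{-1-p}\,dt\le\frac{\log(1+\alpha\tau y)}\tau\quad\text{for all }y>0.\tag{8}$$
For $\tau\le1$ the right side is at least $\log(1+\alpha y)$. The bound $\mu(yt)\le(1+y)t$ gives $G(y)\le\frac{p-1}p\log(1+y)+1$. So (8) holds for $y\ge y_0$, with $y_0$ independent of $\tau$.

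By (6),
$$\alpha y-G(y)=(p-1)y^p\int_0^yh(u)u^{-1-p}\,du.$$
By (6) and Lemma II.1(a), this is positive for all $y>0$ and asymptotic to a positive multiple of $y^2$ at zero. It is therefore at least $cy^2$ on $(0,y_0]$. The right side of (8) is at least $\alpha y-\tau y^2/2$, so any $\tau<\min\{1,2c\}$ works. ∎

**Lemma II.4 (A weight for all admissible runs).** Let
$$w(\sigma)=\frac1\pi\left(\frac1{\tau^2+\sigma^2}-(p-1)\int_1^\infty\frac{t^{-p}}{t^2+\sigma^2}\,dt\right).$$
Then $0<w(\sigma)\le C(1+|\sigma|)^{-1-p}$, and every admissible $Q$ satisfies
$$\int_{\mathbb R}\log|Q(i\sigma)|\,w(\sigma)\,d\sigma\ge0.\tag{9}$$

*Proof.* Since $(p-1)t^{-p}$ is a probability density on $[1,\infty)$,
$$w(\sigma)=\frac{p-1}{\pi(\tau^2+\sigma^2)}\int_1^\infty\frac{t^2-\tau^2}{t^2+\sigma^2}\,t^{-p}\,dt.$$
This is positive and bounded, and the substitution $t=|\sigma|s$ gives the decay.

For $t>0$ and $\operatorname{Re}\zeta\ge0$, put $G_t(\zeta)=\log\big|\frac{t+\zeta}{t-\zeta}\big|$. The Poisson–Jensen formula in the right half-plane reads
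$$\frac1\pi\int_{\mathbb R}\frac{t\log|Q(i\sigma)|}{t^2+\sigma^2}\,d\sigma=\log Q(t)+\sum_\zeta G_t(\zeta),$$
where the sum runs over the zeros of $Q$ with positive real part. Applying $\Lambda$ in $t$ shows that the left side of (9) equals $\Lambda(\log Q)+\sum_\zeta U(\zeta)$, where
$$U(\zeta)=\frac{G_\tau(\zeta)}\tau-U_1(\zeta),\qquad U_1(\zeta)=(p-1)\int_1^\infty G_t(\zeta)t^{-1-p}\,dt.$$
By Lemma II.3, it remains to prove $U\ge0$.

Let $r>0$. The function $t\mapsto G_t(r)-2t/r$ is positive on $(0,r)$ and decreases from $+\infty$ to $-\infty$ on $(r,\infty)$. Taking real parts in (7), with $\rho=1/r$ and $\rho\to-1/r$, gives
$$\int_0^\infty\big(G_t(r)-2t/r\big)t^{-1-p}\,dt=\frac\pi pr^{-p}\tan\frac{\pi p}2<0.$$
The integrand changes sign once, from positive to negative, so its integral over $[1,\infty)$ is negative too. Thus $U_1(r)\le2/r$.

If $r>\tau$, then $G_\tau(r)\ge2\tau/r$, so $U(r)\ge0$. If $r\le\tau$, then $G_t(r)/t\le G_\tau(r)/\tau$ for all $t\ge1$, and again $U(r)\ge0$.

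Finally, $U$ is harmonic in each of the two open quadrants of the right half-plane and lower semicontinuous on their closures. It vanishes on the imaginary axis. It tends to zero at infinity because $0\le U_1(\zeta)\le U_1(|\zeta|)$. The minimum principle gives $U\ge0$. ∎

**Theorem II.5 (Lower bound for every switching rule).** Let $\phi\in(1,3)$. There is $c>0$ with the following property. For all $N\ge1$ and $L,R>0$, there are a real skew-symmetric matrix $A$ of order $2N+4$ with $\|A\|\le L$ and a point $x^1$ with $\|x^1\|=R$ such that every admissible run of (2) from $x^1$, with $F(x)=Ax$ and $g=0$, satisfies
$$\min_{1\le k\le N+1}\min\big\{\|F(x^k)\|,\|F(\bar x^k)\|\big\}\ge cLR\,N^{-\gamma}.$$

*Proof.* By scaling, take $L=R=1$. Put $\delta=N^{-\gamma}$, and let $\nu_0$ be the probability measure on $\mathbb R$ with density proportional to $w(\sigma/\delta)$. Let $Q$ be admissible of degree at most $N$, and put $P(\sigma)=\sigma Q(i\sigma)$. Lemma II.4, applied to $Q(\delta\,\cdot)$, gives
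$$\int\log|P|\,d\nu_0\ge\log\delta-C,\qquad\int_{|\sigma|>1}\log(2|\sigma|)\,d\nu_0\le C\delta^p=\frac CN.\tag{10}$$

We now move the mass outside $[-1,1]$ into this interval. For real $|\sigma|>1$, let $\omega_\sigma$ be harmonic measure at $\sigma$ for the complement of $[-1,1]$ in the Riemann sphere. The function $\log|P(z)|-(N+1)\log|z+\sqrt{z^2-1}|$, with $\sqrt{z^2-1}\sim z$ at infinity, is subharmonic in that domain. Hence
$$\log|P(\sigma)|\le\int\log|P|\,d\omega_\sigma+(N+1)\log(2|\sigma|).$$
The measure $\nu=\nu_0|_{[-1,1]}+\int_{|\sigma|>1}\omega_\sigma\,d\nu_0(\sigma)$ is a probability measure on $[-1,1]$ that does not depend on $Q$. By (10), $\int\log|P|\,d\nu\ge\log\delta-C$. Jensen's inequality yields
$$\int\sigma^2|Q(i\sigma)|^2\,d\nu\ge c^2\delta^2.\tag{11}$$

The integrand is a linear combination of $\sigma^2,\sigma^4,\dots,\sigma^{2N+2}$. By Carathéodory's theorem, these $N+1$ moments of $\nu$ are reproduced by $N+2$ points $\sigma_j\in[0,1]$ with weights $q_j\ge0$ of sum one. Set
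$$A=\bigoplus_j\begin{pmatrix}0&\sigma_j\\-\sigma_j&0\end{pmatrix},\qquad x^1=\bigoplus_j\sqrt{q_j}\,\mathbf e.$$
This is the operator of a bilinear game, and $\|AQ(-A)x^1\|^2$ equals the left side of (11). Taking $Q=X_{k-1}$ and $Q=Z_{k-1}$ completes the proof. ∎

The game is fixed before the run, so the theorem covers adaptive rules, random rules and exact line searches. In particular, it covers both algorithms of [1] started with $\bar x^0=x^1$, where $\phi$ is their smaller momentum parameter. A reset in their second algorithm restores an earlier state, so every point it produces ends an admissible run of no greater length.

The bound also applies to the merit function of [1] on a ball centered at the solution $0$, because $\max_{\|x\|\le r}\langle Ax,y-x\rangle=r\|Ay\|$. Since $\gamma<1$, no admissible rule extends the ergodic $\mathcal O(1/N)$ rate to the last or the best iterate.

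## III. An Optimal Stepsize Schedule

We now show that the order in Theorem II.5 is attained without switching. The integers $b,n_0,J$ and the number $\eta>0$ depend only on $\phi$ and are chosen below.

> **Algorithm 1 (Stepsizes for GRAAL with $\phi_k\equiv\phi$).**
>
> **Require:** $L$ and an integer $n\ge2b$.
> 1. For $j=b,b+1,\dots,n$, take a step of size $(n/j)^\gamma/L$.
> 2. Take a step of size $0$.
> 3. Repeat $Jn$ times: take $n_0$ steps of size $\eta/L$, then a step of size $0$.

By (4), a zero step sets $X_k=Z_k=Z_{k-1}$. With $L=1$, the polynomial of the last iterate is therefore $P_nB^{Jn}$, where
$$P_n(t)=\mathbf e^\top T(t)\cdots T\big((\tfrac n{b+1})^\gamma t\big)T\big((\tfrac nb)^\gamma t\big)\mathbf 1,\qquad B(t)=\mathbf e^\top T(\eta t)^{n_0}\mathbf 1.$$
The main estimate concerns the sweep in line 1 continued forever.

**Proposition III.1 (The critical sweep).** There is an integer $b\ge2$ such that, for all $K>0$ and $u_j=i(K/j)^\gamma$, the following limit exists and satisfies
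$$E(K):=\lim_{n\to\infty}\big|\mathbf e^\top T(u_n)\cdots T(u_b)\mathbf 1\big|\le\frac C{1+K}.$$

*Proof.* See the Appendix. ∎

**Lemma III.2 (Truncating the sweep).** There is $C_0$ such that, for all $n\ge2b$,
$$|P_n(t)|\le e^{C_0n}\quad(|t|\le1),\qquad|\sigma P_n(i\sigma)|\le C_0n^{-\gamma}e^{C_0n\sigma^2}\quad(-1\le\sigma\le1).$$

*Proof.* The first bound follows from $\|T(u)\|_\infty\le1+|u|$ and $\sum_{j\le n}(n/j)^\gamma\le n/(1-\gamma)$. After enlarging $C_0$, it implies the second bound for $|\sigma|\ge\sigma_1$, for any fixed $\sigma_1>0$. By conjugation, it remains to treat $0<\sigma<\sigma_1\le1/8$.

Take $K=n\sigma^p$, so that $u_j=i\sigma(n/j)^\gamma$. Write $(z_j,x_j)^\top=T(u_j)\cdots T(u_b)\mathbf 1$. Then $z_n=P_n(i\sigma)$, and $|u_j|\le1/4$ for $j>n/2$.

Consider the cone $|x|\le2|z|$, and let $(z',x')^\top=T(u)(z,x)^\top$ with $|u|\le1/4$. For a vector in the cone, $|z'|\ge|z|/2$ and $|x'-z'|\le4|u||z'|$, so the cone is invariant. For a vector outside it, $\max\{|z'|,|x'|\}\le\frac34|x|$.

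If $(z_{n-1},x_{n-1})$ is outside the cone, then so is every vector with index between $\lfloor n/2\rfloor$ and $n-1$. For small enough $\sigma_1$,
$$|z_n|\le e^{\sigma n/(1-\gamma)}(3/4)^{n/2}\le e^{-n/8},$$
which suffices.

Otherwise $|x_j-z_j|\le4|u_j||z_j|$ for all $j\ge n$. We have
$$z_{j+1}=(1+\alpha u_{j+1})z_j+\alpha u_{j+1}(x_j-z_j).$$
Since $u_{j+1}$ is imaginary, this gives $|z_{j+1}|\ge(1-4|u_j|^2)|z_j|$. Since $2\gamma>1$, we also have $\sum_{j\ge n}|u_j|^2\le Cn\sigma^2$. Hence $|z_n|\le e^{Cn\sigma^2}E(K)$. Proposition III.1 gives $\sigma E(K)\le Cn^{-\gamma}K^\gamma/(1+K)\le Cn^{-\gamma}$. ∎

Let $\mathcal D=\{t\in\mathbb C:|t|\le1,\ \operatorname{Re}t\le0\}$.

**Lemma III.3 (Damping block).** There are $n_0$, $\eta>0$ and $c_0>0$ such that $|B(t)|\le e^{-c_0|t|^2}$ on $\mathcal D$.

*Proof.* Expanding (4) gives, for fixed $n_0$ and small $\eta$,
$$\log B(t)=n_0\alpha\eta t+d\eta^2t^2+\mathcal O(\eta^3|t|^3),\qquad d=(n_0-1)\alpha\beta-\tfrac12n_0\alpha^2.$$
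Since $2\beta>\alpha$, we can fix $n_0$ with $d>0$. Write $\operatorname{Re}t^2=2(\operatorname{Re}t)^2-|t|^2$. On $\mathcal D$, the term $n_0\alpha\eta\operatorname{Re}t$ absorbs $2d\eta^2(\operatorname{Re}t)^2$ when $\eta$ is small. Decreasing $\eta$ further gives $\log|B(t)|\le-d\eta^2|t|^2/2$. ∎

**Theorem III.4 (Matching last-iterate rate).** Let $\phi\in(1,3)$. There is $C>0$ with the following property. For all $N\ge1$ and $L>0$, there are positive stepsizes $\lambda_1,\dots,\lambda_N$, depending only on $\phi,N,L$, such that (2) with $g=0$ and $\phi_k\equiv\phi$ satisfies
$$\|F(x^{N+1})\|\le CL\|x^1-x^*\|\,N^{-\gamma}$$
for every affine monotone $L$-Lipschitz $F$ with a zero $x^*$, in any dimension and from any $x^1$.

*Proof.* Take $L=1$ and fix $J\ge(C_0+1)/c_0$. Algorithm 1 uses at most $C_1n$ steps, where $C_1=1+J(n_0+1)$. Put $n=\lfloor N/C_1\rfloor$.

If $n\ge2b$, run Algorithm 1 and pad it with zero steps, so that $X_N=P_nB^{Jn}$. By Lemmas III.2 and III.3, $|tX_N(t)|$ is at most $C_0n^{-\gamma}$ on the segment $[-i,i]$ and at most $e^{-n}$ on the curved boundary of $\mathcal D$. By the maximum principle,
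$$\max_{t\in\mathcal D}|tX_N(t)|\le CN^{-\gamma}.\tag{12}$$
If $n<2b$, then $N$ is bounded and (12) holds with all steps zero. The left side of (12) is continuous in the stepsizes. After doubling $C$, we may therefore replace all zero steps by small positive ones.

Write $F(x)=A(x-x^*)$. Monotonicity and $\|A\|\le1$ place the numerical range of $-A$ in $\mathcal D$. The Crouzeix–Palencia theorem [8] states that, for every square matrix $M$ and polynomial $f$, the norm $\|f(M)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $M$. Applying it to $f(t)=tX_N(t)$ and $M=-A$ proves the claim. ∎

The schedule needs $N$ in advance, and its longest step has order $N^\gamma/L$. It therefore does not obey the fixed stepsize cap of [1].

## IV. Numerical Values of the Exponent

Summing the series in (3) gives the following rounded values. The proofs do not use them.

| Smallest momentum parameter $\phi$ | $p$ | Optimal exponent $\gamma$ |
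|---|---|---|
| $\phi\downarrow1$ | $\to1$ | $\to1$ |
| $1.5$ (used in the experiments of [1]) | $1.341$ | $0.746$ |
| $(1+\sqrt5)/2$ | $1.405$ | $0.712$ |
| $2$ | $1.594$ | $0.628$ |
| $2.5$ | $1.809$ | $0.553$ |
| $\phi\uparrow3$ | $\to2$ | $\to1/2$ |

By Lemma II.1(c), the optimal exponent on affine monotone equations strictly decreases as $\phi$ grows. Allowing larger momentum parameters in addition to $\phi$ leaves it unchanged. This is compatible with the gains on individual instances reported in [1].

For $\phi\le1.8$, the exponent exceeds the limit $2/3$ of extragradient with equal half-steps [7]. For $\phi=2$, $g=0$ and $\lambda_k=2\eta_k$, iteration (2) reads
$$x^{k+1}=x^k-2\eta_kF(x^k)+\eta_{k-1}F(x^{k-1}).$$
This is one of the variable-stepsize forms of optimistic gradient. Our theorems give its exact exponent, about $0.628$, on affine monotone equations.

## V. Appendix

We prove Proposition III.1. When $\phi<2$, the two eigenvalues of $T(u_j)$ exchange dominance during the sweep, and the product of their larger moduli overestimates $E(K)$ exponentially. We avoid this loss by moving the index $j$ into the complex plane. That idea comes from the complex WKB method for difference equations; see [9], [10]. The argument below is self-contained and uses the standard invariant-cone technique for exponential dichotomies.

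For $\operatorname{Re}z>0$, put
$$u(z)=i(K/z)^\gamma,\qquad\Phi(z)=\frac{\alpha zu(z)}{1-\gamma}.$$
Then $\Phi'=\alpha u$, and $\Phi$ is imaginary on the positive axis. The argument of $u(z)$ lies between $\theta_1=\frac\pi2(1-\gamma)$ and $\theta_2=\frac\pi2(1+\gamma)$. By Lemma II.1(c),
$$0<\theta_1<\theta<3\pi/4<\theta_2<\pi.\tag{13}$$

**Step 1: the eigenvalues.** Let $\operatorname{Im}u>0$. By (5), $\operatorname{Im}u=(1+\alpha\beta/|m-\beta|^2)\operatorname{Im}m$, so both roots have arguments in $(0,\pi)$. Write them as $\sqrt{\beta u}\,\omega^{\pm1}$, where
$$\omega+\omega^{-1}=(u^{1/2}+u^{-1/2})/\sqrt\beta.$$
Their arguments are $\frac12\arg u\pm\arg\omega$. The imaginary part of the left side is $(1-|\omega|^{-2})\operatorname{Im}\omega$, and that of the right side has the sign of $|u|-1$. Since $\sqrt\beta=\cos(\theta/2)$, we obtain three facts.

- The roots have equal moduli exactly on $\Gamma=\{e^{i\psi}:\theta\le\psi<\pi\}$. Off $\Gamma$, label them so that $|m_1|>|m_2|$.
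- They have equal arguments exactly on $\Gamma'=\{e^{i\psi}:0<\psi\le\theta\}$.
- The root with the smaller argument is $m_1$ for $|u|<1$ and $m_2$ for $|u|>1$.

As $u\to0$, we have $\log m_1=\alpha u+\mathcal O(u^2)$ and $m_2=\mathcal O(u)$. As $u\to\infty$, we have $m_1/u\to1$ and $m_2\to\beta$.

Differentiating (5) gives
$$\frac{dm_1}{du}=\frac{m_1-\beta}{m_1-m_2},\qquad\frac u{m_1}\frac{dm_1}{du}=\frac{m_1-1}{m_1-m_2},$$
and the same formulas with the indices exchanged. Wherever $u$ stays a fixed distance from $e^{i\theta}$, it follows that
$$1+|m_1|+|m_2|\le C|m_1-m_2|,\qquad\Big|\frac d{dz}\log m_j(u(z))\Big|\le\frac C{|z|}.\tag{14}$$
The eigenvectors of $T(u)$ are $r_1=(1-m_2,1)^\top$ and $r_2=(1-m_1,1)^\top$. The matrix $V=(r_1\ r_2)$ has determinant $m_1-m_2$, so (14) also bounds $V^{-1}$.

**Step 2: horizontal lines.** Define the row vector
$$Y(z)=\lim_{n\to\infty}e^{-\Phi(z+n)}\,\mathbf e^\top T(u(z+n-1))\cdots T(u(z)).$$
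Suppose first that $|z|\ge1$ and that, on $z+[0,\infty)$, the function $u$ is bounded, stays away from $e^{i\theta}$, and avoids $\Gamma$ except possibly at $z$. At $z$, label the roots by continuity along the half-line. We claim that the limit exists and that
$$\|Y(z)\|\le C\exp\operatorname{Re}\Big(\int_z^{z+\infty}(\log m_1-\alpha u)\,d\zeta-\Phi(z)\Big),\tag{15}$$
where $C$ depends only on $\phi$ and on the assumed bounds for $u$. The integral converges because $2\gamma>1$.

On this half-line, $V$ and $V^{-1}$ are bounded, and the derivatives of $V$ and $\log m_1$ at $\zeta$ are $\mathcal O(|u(\zeta)/\zeta|)$. The numbers $\varepsilon_n=|u(z+n)|/|z+n|$ satisfy $\sum_n\varepsilon_n\le C|u(z)|$. For a fixed vector $v$, put
$$v_n=e^{-\Phi(z+n)}V(u(z+n))^{-1}T(u(z+n-1))\cdots T(u(z))v.$$
Then
$$v_{n+1}=\exp\Big(\int_{z+n}^{z+n+1}(\log m_1-\alpha u)\,d\zeta\Big)\big(\mathrm{Id}+\mathcal O(\varepsilon_n)\big)\begin{pmatrix}1&0\\0&m_2/m_1\end{pmatrix}v_n,$$
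with the diagonal matrix evaluated at $z+n$. After the scalar factors are removed, the vectors are bounded by $C\|v\|$. Their first coordinates have summable increments, and their second coordinates tend to zero. Since $\mathbf e^\top V\to(1,0)$, the claim follows.

For any $z$ with $\operatorname{Re}z>0$, this argument applies to a tail on which $|u|\le1/2$. It bounds the partial products locally uniformly in $z$, and uniformly for bounded $K$. By Vitali's theorem, $Y$ is analytic in the right half-plane. Moreover,
$$Y(z)=Y(z+1)T(u(z)),\qquad E(K)=|Y(b)\mathbf 1|,\tag{16}$$
and $E$ is bounded for bounded $K$. From now on, $K$ is sufficiently large in terms of $b$.

**Step 3: two paths to infinity.** By (13), $u(z)=e^{i\theta}$ at a single point $z=Ke^{i\xi}$, with $|\xi|<\pi/2$. Fix $\rho$ with $\max\{0,\sin\xi\}<\rho<1$, and set
$$a=b-\tfrac12,\qquad z_+=a+i\rho K,\qquad z_-=a-i\sqrt{K^2-a^2}.$$
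Let $I$ be the segment $[z_-,z_+]$. Let $\Pi_\pm$ run vertically from $a$ to $z_\pm$ and then horizontally to the right.

Both paths stay at distance at least $cK$ from $Ke^{i\xi}$. So (14) holds on them with constants independent of $b$ and $K$. The image $u(\Pi_+)$ crosses the unit circle once, at an argument below $\theta$. The image $u(\Pi_-)$ crosses it once, at $u(z_-)$, whose argument is above $\theta$. In particular, (15) holds at $z_\pm+x$ for $0\le x\le1$.

On $I\setminus\{z_-\}$ we have $|u|>1$. When working on $I$, we label the roots at $z_-$ by continuity along $I$. The image $u(I)$ lies in
$$\big\{\theta_1\le\arg u\le\theta_2,\ |u|\ge(\tfrac2{1+\rho})^\gamma\big\}\ \cup\ \big\{\tfrac{3\pi}4\le\arg u\le\theta_2,\ |u|\ge1\big\}.$$
On this set, $\arg m_1-\arg m_2$ is continuous and positive, and its lower limit at infinity is at least $\theta_1$. Hence there is $\Delta>0$, independent of $b$ and $K$, such that
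$$\arg m_1-\arg m_2\ge\Delta\quad\text{on }I.\tag{17}$$

**Step 4: the vertical segment.** For $z=a+iy\in I$ and $0\le x\le1$, define
$$W_j(x,y)=m_j^x\,Y(z+x)\,r_j,\qquad j=1,2,$$
with $m_j$ and $r_j$ evaluated at $u(z)$. By (16), $W_j(1,y)=W_j(0,y)$. Let $\|W(y)\|$ be the norm of $(W_1,W_2)$ in $L^2([0,1];\mathbb C^2)$.

Write a dot for $d/dy$. The Cauchy–Riemann equation and the identity $\dot r_1=-\dot m_2(r_1-r_2)/(m_1-m_2)$ give
$$\partial_yW_1=i\partial_xW_1-i(\log m_1)W_1+x\frac{\dot m_1}{m_1}W_1-\frac{\dot m_2}{m_1-m_2}\big(W_1-m_1^xm_2^{-x}W_2\big).$$
The same equation holds with the indices exchanged. By (14), $|\dot m_j/m_j|\le C/|z|$ and $|m_1|^x|m_2|^{1-x}\le C|m_1-m_2|$. Therefore
$$\partial_yW_j=i\partial_xW_j-i(\log m_j)W_j+\mathcal R_j,\qquad\|\mathcal R\|\le\epsilon\|W\|,\qquad\epsilon=\frac M{|z|},$$
with $M$ independent of $b$ and $K$. We now fix $b\ge2$ so large that
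$$a\ge4M/\Delta,\qquad a\gamma\ge2M+1.\tag{18}$$

Expand $W_j$ in the functions $e^{2\pi ikx}$. The values of $W_j$ at $x=0$ and $x=1$ agree, so the operator $i\partial_x-i\log m_j$ acts diagonally on the coefficients. Its eigenvalue for the mode $(j,k)$ has real part $\arg m_j-2\pi k$.

Let $f_+(y)$ be the sum of the squared moduli of the coefficients with $j=1,\ k\le0$ or with $j=2,\ k\le-1$. These modes have real part at least $\arg m_1$. Let $f_-(y)$ be the corresponding sum over the remaining modes, which have real part at most $\arg m_2$. Then $f_++f_-=\|W\|^2$, and
$$f_+'\ge2(\arg m_1)f_+-2\epsilon(f_++f_-),\qquad f_-'\le2(\arg m_2)f_-+2\epsilon(f_++f_-).$$
Subtracting and using (17) and (18) gives
$$(f_+-f_-)'\ge(\arg m_1+\arg m_2)(f_+-f_-).$$

Fix $|y_0|\le1$. There are two cases.

- If $f_+\ge f_-$ at $y_0$, then this persists for $y\ge y_0$, and there $f_+'\ge(2\arg m_1-4\epsilon)f_+$.
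- If $f_+\le f_-$ at $y_0$, then this persists for $y\le y_0$, and there $f_-'\le(2\arg m_2+4\epsilon)f_-$.

Integrate up to $z_+$ in the first case and down to $z_-$ in the second. In each case $\int\epsilon\,|dy|\le M\log K+C$. Along $I$ we have $\operatorname{Re}(\log m_j\,dz)=-\arg m_j\,dy$. Hence
$$\|W(y_0)\|\le CK^{2M}\max_\pm\Big\{\|W(\operatorname{Im}z_\pm)\|\exp\operatorname{Re}\int_a^{z_\pm}\log m_\pm\,dz\Big\}.\tag{19}$$
Here $m_+$ denotes the root of larger modulus and $m_-$ the root of smaller argument. By Step 1, $m_\pm$ is continuous along $\Pi_\pm$ and equals $m_1$ on its horizontal part.

We bound $\|W(\operatorname{Im}z_\pm)\|$ by applying (15) at $z_\pm+x$. The exponent in (15) changes by $\mathcal O(1)$ as $x$ runs through $[0,1]$, and the factors $m_j^x$ and $r_j$ are bounded at $z_\pm$.

For $|y_0|\le1$ and large $K$, both $V^{-1}$ and $m_j^{-x}$ are bounded. So $\|W(y_0)\|$ controls the $L^2$ norm of $x\mapsto Y(a+x+iy_0)$. The mean value inequality on the disc $|z-b|\le1/2$ then controls $\|Y(b)\|$. Combining these bounds with (19), $\Phi'=\alpha u$ and $\operatorname{Re}\Phi(a)=0$ gives
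$$E(K)\le CK^{2M}\max_\pm\exp\operatorname{Re}\int_{\Pi_\pm}(\log m_\pm-\alpha u)\,dz.\tag{20}$$

**Step 5: the two integrals.** Attach the segment $(0,a]$ to the start of $\Pi_\pm$, and let $S_\pm$ be the integral of $\log m_\pm-\alpha u$ over the extended path. It converges at $0$ because $\gamma<1$. The substitution $z=Ke^{i\pi p/2}u^{-p}$ gives
$$S_\pm=pKe^{i\pi p/2}\int(\log m_\pm-\alpha u)\,u^{-1-p}\,du,$$
along a path from $0$ to $\infty$ in the upper half-plane. The integrand is $\mathcal O(|u|^{1-p})$ at zero and $\mathcal O(|u|^{-p})$ at infinity. Small and large circular arcs therefore contribute nothing in the limit.

The root $m_+$ is analytic in the upper half-plane minus $\Gamma$. This domain is simply connected and contains the first path, and $m_+$ has boundary values $\mu$ on the positive axis. Cauchy's theorem and (6) give
$$S_+=0.$$

The root $m_-$ is analytic in the upper half-plane minus $\Gamma'$. This domain is simply connected and contains the second path. For $u<0$ the two roots have opposite signs and sum $1+u$, so $m_-$ has boundary values $\mu$ on the negative axis. By Cauchy's theorem and Lemma II.1(a),
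$$\operatorname{Re}S_-=pK\cos\frac{\pi p}2\int_0^\infty h(-v)v^{-1-p}\,dv=-c_1K,\qquad c_1>0.$$

On $(0,a]$ the function $u$ is imaginary. There $|m_+|\ge|1+u|/2\ge|u|/2$, and $|m_-|\ge\beta/2$ for large $K$. Removing this segment gives
$$\operatorname{Re}\int_{\Pi_+}(\log m_+-\alpha u)\,dz\le-a\gamma\log K+C,\qquad\operatorname{Re}\int_{\Pi_-}(\log m_--\alpha u)\,dz\le-c_1K+C.$$
By (18) and (20), $E(K)\le CK^{2M}\max\{K^{-a\gamma},e^{-c_1K}\}\le C/K$ for large $K$. Step 2 covers bounded $K$, which completes the proof. ∎
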